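# Stochastic Load Balancing on Identical Machines: When Singly Exponential Time Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

*We ask how fast one can allocate independent random jobs to identical machines, in advance, so that the expected makespan is within a factor $1+\epsilon$ of the optimum. If each job is Poisson, exponential, or takes at most $k$ values, we give a deterministic algorithm that runs in time $2^{(1/\epsilon)^{O(k)}}$ times a fixed polynomial in the input length. This is singly exponential for any mixture of Poisson, exponential and Bernoulli jobs. For arbitrary explicitly given distributions, the dependence on $\epsilon$ is $2^{2^{O(\epsilon^{-1}\log^2(1/\epsilon))}}$. Under the Exponential Time Hypothesis we prove lower bounds of the same form: $2^{(1/\epsilon)^{\Omega(k)}}$ for each fixed $k\ge 13$, and $2^{2^{\Omega(1/\epsilon)}}$ for arbitrary distributions.*

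## 1 Introduction

A scheduler often has to commit jobs to machines while their sizes are known only in distribution. For deterministic sizes, the makespan can be approximated within $1+\epsilon$ in time singly exponential in $1/\epsilon$. This paper measures the additional time that randomness costs.

**Stochastic Load Balancing:** We are given $m$ identical machines and $n$ jobs, whose sizes $X_1,\dots,X_n$ are independent nonnegative random variables. For a set $S$ of jobs let $L(S)=\sum_{j\in S}X_j$. An *allocation* is a partition $S_1,\dots,S_m$ of the jobs, and its cost is $\mathbf E[\max_i L(S_i)]$. We seek an allocation of minimum cost, and write $\mathrm{OPT}$ for this cost.

Each job is Poisson or exponential with a rational mean, or is given *explicitly* by a finite list of rational values and probabilities. The three kinds may be mixed. We write $|I|$ for the input length and $k$ for the largest number of values of an explicit job ($k=1$ if there is none). Bernoulli jobs with arbitrary sizes have $k=2$.

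### 1.1 Previous work

Kleinberg, Rabani and Tardos [10] gave a constant-factor approximation for arbitrary distributions. Later work treats unrelated machines [6] and other norms [7]. We know of no published guarantee better than a constant factor for arbitrary jobs, or even for Bernoulli jobs.

Goel and Indyk [5] gave a 2-approximation for Poisson jobs. For exponential jobs they gave a polynomial time approximation scheme whose degree grows with $1/\epsilon$. The closest work to ours is by De, Khanna, Li and Nikpey [3]. Their scheme for Poisson jobs takes time $2^{2^{O(1/\epsilon^2)}}$ plus a term nearly linear in $n$, and they leave a singly exponential bound open.

The Exponential Time Hypothesis (ETH) states that 3SAT on $v$ variables requires time $2^{\Omega(v)}$. Under ETH, Chen, Jansen and Zhang [2] ruled out time $2^{(1/\epsilon)^{1-\delta}}+n^{O(1)}$, for every $\delta>0$, even for deterministic jobs. Bansal *et al.* [1] proved bounds for vector scheduling that are doubly exponential in the dimension.

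### 1.2 Our Results

We give one algorithm for all the inputs above (Theorem 2.1). Assuming ETH, we show that its dependence on $\epsilon$ has the right form (Theorem 3.1). Table 1 lists the bounds.

| Job sizes | Previous result | Our algorithm | Our lower bound (ETH) |
|---|---|---|---|
| Poisson | $2^{2^{O(1/\epsilon^2)}}$ [3] | $2^{(1/\epsilon)^{O(1)}}$ | |
| Exponential | $n^{(1/\epsilon)^{O(1)}}$ [5] | $2^{(1/\epsilon)^{O(1)}}$ | |
| Bernoulli | $O(1)$-approx. [10] | $2^{(1/\epsilon)^{O(1)}}$ | |
| At most $k$ values | $O(1)$-approx. [10] | $2^{(1/\epsilon)^{O(k)}}$ | $2^{(1/\epsilon)^{\Omega(k)}}$, fixed $k\ge13$ |
| Arbitrary explicit | $O(1)$-approx. [10] | $2^{2^{O(\epsilon^{-1}\log^2(1/\epsilon))}}$ | $2^{2^{\Omega(1/\epsilon)}}$ |

**Table 1. Time for a $(1+\epsilon)$-approximation, up to a fixed polynomial in the input length.**

The first row settles the question of De *et al.*, although our dependence on $n$ is not nearly linear. The last row leaves a factor $\log^2(1/\epsilon)$ open in the top exponent. Under ETH, the best ratio achievable in polynomial time for arbitrary explicit distributions is $1+(\log\log n)^{-1+o(1)}$.

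We borrow several ideas.

- Separating exceptional realizations comes from [10].
- Rounded load distributions are used in [5, 13], and Poisson approximation of small jobs in [14].
- Linearizing the objective for an integer program is done in [3].
- Mixed integer programs with few integer variables are used in [8, 1].
- Dynamic programs are written as linear programs in [15].
- The pattern of triples and dummy jobs in our reduction is that of Lenstra, Shmoys and Tardos [12].

The main new ingredients are a comparison of loads with multiplicative error (Lemma 2.3), a grouping of machines into few kinds of blocks (Lemma 2.5), and an encoding of codewords in the tails of jobs (Section 3).

## 2 An Approximation Scheme for Stochastic Load Balancing

**Theorem 2.1** *Let $0<\epsilon\le1/2$ and $\kappa=\min\{k,\epsilon^{-1}\log(1/\epsilon)\}$. For independent jobs that are Poisson, exponential or explicit, a deterministic algorithm finds an allocation to identical machines of cost at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{(1/\epsilon)^{O(\kappa)}}|I|^{O(1)}$. The implied constants are absolute.*

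We classify the jobs twice. Fine *types* are accurate enough to use on all machines, but are too numerous for integer programming. Coarse *classes* are few, but are accurate enough only on a limited number of machines. We solve a program that is fractional in the types and integral in the classes. Rounding it disturbs few machines, and we repair these using the classes.

It suffices to achieve ratio $1+O(\epsilon)$ when $R=1/\epsilon$ is an integer above a large constant. We assume that $m\le n$, that $n\ge4$, and that the means $\mu_j=\mathbf E[X_j]$ are not all zero. Put
$$\mu(S)=\sum_{j\in S}\mu_j,\qquad u=\max\{1/\epsilon,\lceil\log\log n\rceil\},$$
where $\log$ has base 2.

The algorithm uses only the means, and tail probabilities up to an additive error $\xi$. These can be computed in time polynomial in $|I|$ and $1/\xi$. For a Poisson job with a very large mean, the Berry–Esseen theorem gives this.

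### 2.1 Obtaining a bounded objective

For independent loads $L_1,\dots,L_m$ with maximum $M$, define
$$\Psi=\mathbf E[\min(M,R)]=\int_0^R\Pr[M>t]\,dt.$$
Let $\Xi=\sum_j\mathbf E[(X_j-R)^+]$. This quantity does not depend on the allocation.

**Lemma 2.1** *For any value $R\ge8$, an allocation with $\Psi\le2$ satisfies*
$$\Psi+(1-2/R)\,\Xi\le\mathbf E[M]\le\Psi+\Xi+32/R.$$

**Proof:** We bound $\mathbf E[(M-R)^+]=\mathbf E[M]-\Psi$. We have $\Pr[M>R]\le2/R$, and
$$(M-R)^+\ge\sum_j(X_j-R)^+\,\mathbf 1[\text{no job other than } j \text{ exceeds }R].$$
Independence gives the lower bound.

Let $Y_j=\min(X_j,R)$ and $A_i=\sum_{j\in S_i}Y_j$. Then $(M-R)^+\le\sum_j(X_j-R)^++\sum_i(A_i-R)^+$. If $A_i>R$, then $A_i-R$ is at most the sum of all terms of $A_i$ except a largest one. Each of these terms is at most $A_i/2$. Hence
$$(A_i-R)^+\le\sum_{j\in S_i}Y_j\,\mathbf 1[A_i-Y_j>R/2].$$
So $\mathbf E[(A_i-R)^+]\le q_i\mathbf E[A_i]$, where $q_i=\Pr[A_i>R/2]$.

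Since $\Pr[M>R/2]\le4/R$, we have $q_i\le1/2$ and $\sum_iq_i\le-\ln(1-4/R)\le8/R$. Finally $\mathbf E[A_i]\le2+\mathbf E[A_i]/2$, so $\mathbf E[A_i]\le4$. The upper bound follows. □

The algorithm makes guesses and produces a list of allocations. To choose among them, scale so that $\sum_j\mu_j=1$. All costs then lie in $[1/m,1]$. By Lemma 2.1 with $m/\epsilon$ in place of $R$, each cost equals $\Psi+\Xi$ up to $O(\epsilon/m)$. We can compute $\Psi$ to this accuracy by rounding sizes to multiples of $\epsilon/(mn)$ and convolving. So we can pick the best allocation up to a factor $1+O(\epsilon)$, and need only analyze the cost for correct guesses.

The first guess is a scale, out of $O(\log m)$ candidates, at which $1/2\le\mathrm{OPT}\le1$. We skip scales at which some mean exceeds 1. Let $\Psi^*\le1$ be the value of $\Psi$ for an optimal allocation. Lemma 2.1 gives $\Xi\le4/3$, and shows that it is enough to find an allocation with
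$$\Psi\le\Psi^*+O(\epsilon).\tag{1}$$

We set aside the jobs of mean below $\epsilon/n$. Placing them anywhere at the end adds at most $\epsilon$ to $\Psi$. We continue to write $n$ for the original number of jobs.

Write $L'\preceq_\beta L$ if
$$\Pr[L'>(1+\epsilon)(t+3\epsilon)]\le(1+\epsilon)\Pr[L>t]+\beta\qquad\text{for all }0\le t<R.$$
Only the additive errors in this relation accumulate over the machines.

**Lemma 2.2** *Let $(L_i)$ and $(L_i')$ be families of independent loads, with values $\Psi$ and $\Psi'$. If $L_i'\preceq_{\beta_i}L_i$ for all $i$ and $\sum_i\beta_i\le\epsilon^2$, then $\Psi'\le(1+3\epsilon)\Psi+5\epsilon$.*

**Proof:** The function $f(p)=1-\prod_i(1-p_i)$ is increasing and 1-Lipschitz in each coordinate. It satisfies $f(\theta p)\ge\theta f(p)$ for $\theta\in[0,1]$, as one sees by retaining each event independently with probability $\theta$. So $p_i'\le(1+\epsilon)p_i+\beta_i$ for all $i$ implies $f(p')\le(1+\epsilon)f(p)+\epsilon^2$. The maxima therefore satisfy $M'\preceq_{\epsilon^2}M$. Integrating over $t$ gives $\Psi'\le3\epsilon(1+\epsilon)+(1+\epsilon)^2\Psi+(1+\epsilon)\epsilon$. □

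### 2.2 Obtaining few classes of jobs

In the next lemma, $S$ and $S'$ are finite collections of independent copies of jobs.

**Lemma 2.3** *Let $0<\beta\le\epsilon$ and $\Lambda=\epsilon^{-1}\ln(1/\beta)$. In time polynomial in $|I|$ and $1/\beta$, we can find a number $\omega\le\beta^2$ with $\log(1/\omega)=O(\log(1/\beta))$, and a partition of the jobs into $\Lambda^{O(\min\{k,\,\epsilon^{-1}\log\Lambda\})}$ classes, with the following properties.*

1. *Each class is* small *(all its means are below $\omega$) or* big *(all its means are at least $\omega$ and within a factor $1.1$ of each other).*
2. *Say that $S$* covers *$S'$ if $|S'\cap C|\le|S\cap C|$ for every big class $C$, and $\mu(S'\cap C)\le\mu(S\cap C)$ for every small class $C$. If $S$ covers $S'$ and $\mu(S)\le3$, then $L(S')\preceq_\beta L(S)$.*

**Proof:** Put
$$\tau=\frac{\epsilon^2}{18\lceil\ln(1/\beta)\rceil},\qquad r=\left\lfloor\frac{2R}{\epsilon\tau}\right\rfloor+1,\qquad\gamma=\frac{\epsilon}{4r},\qquad\omega=\beta^2\tau^2.$$
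Let $v_l=\tau(1+\epsilon)^l$, and let $d=O(\epsilon^{-1}\log\Lambda)$ be the least index with $v_d>2R$. Define
$$\rho_j(0)=\mathbf E[\min(X_j,\tau)]/\mu_j,\qquad\rho_j(l)=\Pr[X_j\ge v_l]/\mu_j\quad(1\le l\le d).$$
These numbers are at most $1/\tau$. The *profile* of job $j$ has coordinates $\ln\max\{\rho_j(l),\beta^2\}$ for $0\le l\le d$. If $\mu_j\ge\omega$, it has the extra coordinate $\ln\mu_j$.

*The classes.* We treat the jobs with $\mu_j\ge\omega$ and those with $\mu_j<\omega$ separately. Compute each profile within $\gamma/16$ in the maximum norm, and scan the jobs. A job joins an existing class if its computed profile is within $\gamma/4$ of that of the first member. Otherwise it opens a new class.

True profiles in one class differ by at most $\gamma$. This gives property 1. It also shows that, for $j$ in a class $C$,
$$\rho_j(l)>2\beta^2\quad\Longrightarrow\quad\rho_j(l)\le e^\gamma\min_{j'\in C}\rho_{j'}(l).\tag{2}$$

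*Their number.* The true profiles of the first members lie in distinct cells of a grid of side $\gamma/8$. Each coordinate meets $\Lambda^{O(1)}$ grid intervals, so there are $\Lambda^{O(d)}$ cells in all. For a job with at most $k$ values, the sequence $\rho_j(1),\dots,\rho_j(d)$ changes at most $k$ times. Such jobs meet only $\Lambda^{O(k)}$ cells.

For exponential jobs, and for Poisson jobs at our common scale, each coordinate is a monotone or unimodal function of the mean:

- For exponentials, the functions $\rho(l)$ are $1-e^{-\tau/\mu}$ and $e^{-v_l/\mu}/\mu$.
- For a Poisson job with parameter $\lambda$, the function $\mathbf E[\min(X,\tau)]$ is concave in $\lambda$ and vanishes at 0, so $\rho(0)$ is monotone. Each other $\rho(l)$ is proportional to $\lambda^{-1}\int_0^\lambda e^{-x}x^{i}\,dx$ for some integer $i\ge0$. A running average of a unimodal function is unimodal.

Along either family, a coordinate crosses each grid value at most twice. So these jobs meet $\Lambda^{O(1)}$ cells.

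*Splitting the jobs.* We now prove property 2. Note that $\mu(S')\le4$. Let $X^{\rm lo}=\min(X,\tau)$. Let $X^{\rm hi}=v_l-\tau$ for the largest $l\in\{0,\dots,d\}$ with $v_l\le X$, and $X^{\rm hi}=0$ if $X<\tau$. Define $L^{\rm lo}$ and $L^{\rm hi}$ by summing, and put $\hat L=L^{\rm lo}+L^{\rm hi}$.

Then $\hat L\le L$. For $x\le2R$, the event $L>(1+\epsilon)x$ implies $\hat L>x$. Every nonzero high part is at least $\epsilon\tau$.

*High parts.* We claim that for all $x\le2R$,
$$\Pr[L^{\rm hi}(S')>x]\le(1+\epsilon)\Pr[L^{\rm hi}(S)>x]+16\beta^2.\tag{3}$$
We may assume $x\ge0$. We make two modifications.

First, for $j\in S'$, reset $X_j^{\rm hi}$ to zero whenever $X_j\ge v_l$ for some $l\ge1$ with $\rho_j(l)\le2\beta^2$. The probability of any reset is at most $2\beta^2\mu(S')\le8\beta^2$.

Second, consider a small job whose high part is now nonzero with probability $p_j\le\mu_j/\tau$. Replace that high part by a Poisson($p_j$) number of independent summands, each distributed as the high part conditioned on being nonzero. The two versions can be coupled to differ with probability at most $p_j^2\le\beta^2\mu_j$. This totals at most $4\beta^2$ for $S'$ and $3\beta^2$ for $S$.

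Call the resulting sums $H'$ and $H$. Retain each summand of $H'$ independently with probability $e^{-2\gamma}$, and call the result $H''$. We check that $H$ stochastically dominates $H''$.

- Match the big jobs of $S'$ to distinct jobs of $S$ in the same class. Matched means differ by a factor at most $e^\gamma$. By (2), each thinned summand is dominated by its partner.
- The small jobs contribute compound Poisson sums. By (2) and covering, for every $v>0$ the expected number of their summands of size at least $v$ is no larger in $H''$ than in $H$. Applying the inverses of these two tail functions to one unit-rate Poisson process couples the sums monotonically.

If $H'>x$, then some set of at most $r$ summands already has sum above $x$. All of them are retained with probability at least $e^{-2\gamma r}\ge1/(1+\epsilon)$. Hence
$$\Pr[H'>x]\le(1+\epsilon)\Pr[H''>x]\le(1+\epsilon)\Pr[H>x].$$
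Adding the errors of the two modifications gives (3).

*Low parts.* Let $e_0=\mathbf E[L^{\rm lo}(S)]\le3$. By (2) and covering,
$$\mathbf E[L^{\rm lo}(S')]\le e^{2\gamma}e_0+8\beta^2\le e_0+\epsilon.$$
Both low sums have terms in $[0,\tau]$ and variance at most $4\tau$. By Bernstein's inequality, each of the events $L^{\rm lo}(S')>e_0+2\epsilon$ and $L^{\rm lo}(S)<e_0-\epsilon$ has probability at most $e^{-\epsilon^2/(9\tau)}\le\beta^2$. So for $0\le t<R$,
$$\begin{aligned}\Pr[\hat L(S')>t+3\epsilon]&\le\Pr[L^{\rm hi}(S')>t+\epsilon-e_0]+\beta^2\\&\le(1+\epsilon)\Pr[L^{\rm hi}(S)>t+\epsilon-e_0]+17\beta^2\\&\le(1+\epsilon)\Pr[\hat L(S)>t]+19\beta^2.\end{aligned}$$
As $19\beta^2\le\beta$, property 2 follows. □

We first apply Lemma 2.3 with $\beta=\epsilon^2/n$, and call the resulting classes *types*. All types are big, because $\omega<\epsilon/n$. Here $\log\Lambda=O(u)$, so the number of types is $T\le2^{O(u^3)}$.

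Replace each job by an independent copy of a fixed representative of its type. A set of jobs and its replacement cover each other. Every machine of the optimal allocation has mean load at most 1. After the replacement, the mean loads are at most $1.1$, and Lemma 2.2 gives $\Psi\le\Psi^*+8\epsilon$.

Let $n_\sigma$ be the number of jobs of type $\sigma$, let $\mu_\sigma$ be their common mean, and put $\mathbf n=(n_\sigma)$. A *configuration* is an integer vector $c$ with $0\le c\le\mathbf n$. Its load $L(c)$ is the sum of $c_\sigma$ independent jobs of each type $\sigma$.

### 2.3 Obtaining few load distributions

Fix a binary tree of height $\lceil\log T\rceil$, with fewer than $2T$ nodes, whose leaves are the types. Let $\alpha=\epsilon/(2\lceil\log T\rceil+2)$. Let $\Gamma$ consist of the numbers $R(1+\alpha)^{-i}$, $i\ge0$, down to the first one that is at most $\epsilon/(2T)$. Then $|\Gamma|=u^{O(1)}$. Put $\alpha'=\epsilon/(4T)$ and $\xi=\epsilon^2/(8nT|\Gamma|)$.

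We *compress* a distribution in two steps.

1. Round every value down to $\Gamma\cup\{0\}$.
2. At each point of $\Gamma$, round the mass down to a power of $1/(1+\alpha')$, or to zero if it is below $\xi$. Move the removed mass to the value 0.

Each of the $|\Gamma|$ masses has $2^{O(u^3)}$ possible values. So there are $2^{u^{O(1)}}$ compressed distributions.

A configuration $c$ has a *sketch* at every node of the tree. At a leaf $\sigma$, round the representative down to $\{0,\epsilon/n,2\epsilon/n,\dots,R\}$. If its masses are irrational, make them rational by moving a total of at most $\epsilon^2/(2n^2)$ to 0. The sketch is the compressed sum of $c_\sigma$ independent copies. At an internal node, the sketch is the compressed convolution of the sketches of the children. Let $\tilde L(c)$ be distributed as the sketch at the root.

**Lemma 2.4** *$L(c)$ stochastically dominates $\tilde L(c)$, and $L(c)\preceq_{\epsilon^2/n}\tilde L(c)$.*

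**Proof:** Every step moves mass downwards, which gives the first claim.

Let $L^\circ$ be the value at the root when only the roundings of values are applied to the realized sizes. If $L^\circ<R$, no value was cut off at $R$. In that case
$$L(c)\le\epsilon+(1+\alpha)^{\lceil\log T\rceil+1}\left(L^\circ+2T\cdot\frac{\epsilon}{2T}\right)\le(1+\epsilon)(L^\circ+2\epsilon).$$
It remains to show that $\Pr[L^\circ>t]\le(1+\epsilon)\Pr[\tilde L(c)>t]+\epsilon^2/n$.

Making the masses rational changes the law of $L^\circ$ by at most $\epsilon^2/(2n)$ in total variation. After this change, consider a node whose subtree has $i$ nodes. We claim that, after discarding mass at most $2i|\Gamma|\xi$, the law of its value is pointwise at most $(1+\alpha')^i$ times its sketch.

This follows by induction. Under convolution the factors multiply and the discarded masses add. Step 1 preserves the inequality. Step 2 costs one more factor $1+\alpha'$, except at the deleted atoms. There we discard at most $2|\Gamma|\xi$, because all factors are at most $(1+\alpha')^{2T}\le1+\epsilon$. At the root, the discarded mass is at most $4T|\Gamma|\xi=\epsilon^2/(2n)$. □

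We now linearize the objective. Let $\Theta=\{\epsilon,2\epsilon,\dots,R\}$, so that $|\Theta|=\epsilon^{-2}$. For $t\in\Theta$, the *hazard* $h_t(c)$ is $\min\{R,-\ln\Pr[\tilde L(c)\le t]\}$, rounded down to a nonnegative multiple of $\epsilon^2/n$. We allow a rounding error of $2\epsilon^2/n$, and use a rule that depends only on the sketch. Put
$$F(y)=\epsilon\sum_{t\in\Theta}(1-e^{-y_t}).$$

Take configurations $c^1,\dots,c^m$ and let $y=\sum_ih(c^i)$. Since $e^{-R}\le\epsilon^2$, the probability that $\max_i\tilde L(c^i)>t$ lies between $1-e^{-y_t}$ and $1-e^{-y_t}+3\epsilon^2$. Comparing the integral with its Riemann sum, the value $\tilde\Psi$ of the loads $\tilde L(c^i)$ satisfies
$$F(y)\le\tilde\Psi\le F(y)+4\epsilon.\tag{4}$$

Let $y^*$ be the total hazard vector of the optimal allocation. We guess the vector $b$ obtained by rounding each coordinate of $y^*$ up to $\{0,\epsilon^2,2\epsilon^2,\dots,R,\infty\}$. There are $2^{(1/\epsilon)^{O(1)}}$ choices. By (4) and the first claim of Lemma 2.4,
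$$F(b)\le F(y^*)+\epsilon\le\Psi^*+9\epsilon.\tag{5}$$

### 2.4 Obtaining few integer variables

We use the following theorem of Eisenbrand and Shmonin [4]. If a vector is a nonnegative integer combination of a finite set of vectors in $\mathbb Z^p$ with entries at most $A$ in absolute value, then it is such a combination of at most $2p\log(4pA)$ of them.

Apply it to the vectors $(c,\,n\epsilon^{-2}h(c),\,1)$ of the optimal machines. We get $m$ configurations, each of mean at most $1.1$, with sum $\mathbf n$ and total hazard $y^*$. At most $N_0=2^{O(u^3)}$ of them are distinct. We call this the *reference solution*.

We cannot afford $N_0$ integer variables. The next lemma reduces their number without changing any machine. It combines the pigeonhole argument of [4] with an expansion in base 3.

**Lemma 2.5** *Suppose that each of finitely many items is labelled by a vector in $\{0,\dots,\Delta\}^D$, and that at most $N_0$ distinct labels occur. For some $G=O(D\log(2DN_0\Delta))$, the items can be partitioned into blocks of size at most $2N_0G$ whose label sums take at most $G$ distinct values.*

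**Proof:** Write the multiplicity of each label in base 3. Let *bundle* $i$ contain each label as many times as its $i$-th digit says. A bundle has at most $2N_0$ items, and the items split into $3^i$ copies of bundle $i$, for $i=0,1,\dots$. Let $w_i$ be the label sum of bundle $i$.

Scan the nonempty bundles by decreasing index. Keep bundle $j$ if $w_j$ and the vectors kept so far have pairwise distinct subset sums. Otherwise reject it. If $g$ bundles are kept, then $2^g\le(2gN_0\Delta+1)^D$. Hence $g=O(D\log(2DN_0\Delta))$.

Let $j$ be rejected, and let $P$ be the set of kept indices above $j$. There are disjoint $A,B\subseteq P$ with
$$w_j+\sum_{i\in A}w_i=\sum_{i\in B}w_i.$$
For every copy of bundle $j$, form a block from that copy, two copies of each bundle in $A$, and one copy of each bundle in $P\setminus(A\cup B)$. This block has at most $2g+1$ bundles. Its label sum is $\sum_{i\in P}w_i$, and there are at most $g+1$ possible sets $P$.

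These blocks use at most $2\sum_{j<i}3^j<3^i$ copies of a kept bundle $i$, so enough copies exist. Each unused copy becomes a block by itself. There are at most $2g+1$ sums in all. □

Apply Lemma 2.3 a second time, to the $T$ representatives, with $\beta=2^{-c_0u^3}$. The integer constant $c_0$ is fixed below. From now on $\beta$, $\omega$ and the word *class* refer to this application. Each class is a set of types. The number $K$ of classes is at most $T$, and
$$K\le u^{O(\min\{k,\,\epsilon^{-1}\log u\})}.\tag{6}$$

The *signature* $a(c)$ of a configuration has $D=K+|\Theta|+1$ coordinates:

- $a_C(c)=\sum_{\sigma\in C}c_\sigma$ for each big class $C$;
- $a_C(c)=\sum_{\sigma\in C}\lceil c_\sigma\mu_\sigma/\omega\rceil$ for each small class $C$;
- $a_t(c)=\lceil h_t(c)/\beta\rceil$ for each $t\in\Theta$;
- $a_0(c)=1$.

Let $\bar\mu_C$ be the largest mean in $C$ if $C$ is big, and $\omega$ if $C$ is small. Call $c$ *admissible* if $\sum_C\bar\mu_Ca_C(c)\le2$. An admissible configuration has mean at most 2, and its signature has entries at most $\Delta=\lceil2/\omega\rceil$.

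Let $G$ be the bound of Lemma 2.5 for these values of $D$, $N_0$ and $\Delta$. Put
$$s=2N_0G,\qquad Q=s(T+|\Theta|+G).$$
Since $K\le T$, we have $QT\le2^{O(u^3)}\log^2(1/\beta)$, with a constant independent of $c_0$. We can therefore fix $c_0$ so that
$$QT\beta\le\epsilon^2.\tag{7}$$
The reference configurations are admissible, since $1.1^2+T\omega\le2$.

A *block* $B$ is a multiset of admissible configurations. Define $c(B)$, $h(B)$ and $a(B)$ by summing over its members. By Lemma 2.5, the reference solution splits into blocks of size at most $s$ whose signatures form a set $Z$ with $|Z|\le G$. We guess $Z$ among $(s\Delta)^{O(DG)}=2^{(Ku)^{O(1)}}$ possibilities.

For the correct guesses, the following program is feasible. It has a real variable $x_B\ge0$ for each block with $a(B)\in Z$.
$$\begin{gathered}\sum_{B:\,a(B)=z}x_B=y_z\in\mathbb Z_{\ge0}\quad(z\in Z),\qquad\sum_{z\in Z}z_0\,y_z=m,\\ \sum_Bx_B\,c(B)=\mathbf n,\qquad\sum_Bx_B\,h(B)\le b.\end{gathered}\tag{8}$$

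**Lemma 2.6** *In time $2^{(Ku)^{O(1)}}|I|^{O(1)}$ we can decide whether (8) is feasible. If it is, we can find a solution with at most $T+|\Theta|+G$ positive variables $x_B$.*

**Proof:** We generate blocks by a dynamic program with two kinds of states. There is a state $[z]$ for every $z\in\{0,\dots,s\Delta\}^D$. There is also a state for every triple consisting of a tree node, a compressed distribution, and a vector in $\{0,\dots,\Delta\}^K$. Such a triple records the sketch at the node and the contribution of the types below it to the coordinates $a_C$. A state at the root determines admissibility, the hazards and the signature.

The rules are as follows.

- For a leaf $\sigma$ and a count $0\le c_\sigma\le n_\sigma$, a rule erases the state that this count produces.
- A state at an internal node may be replaced by two states at the children that combine to give it.
- The state $[z]$ may be replaced by $[z-a]$ together with an admissible root state of signature $a$. The state $[0]$ may be erased.

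The rules are acyclic, and there are $2^{(Ku)^{O(1)}}n$ of them. Complete derivations from $[z]$ correspond to ordered blocks $B$ of signature $z$. Both $c(B)$ and $h(B)$ are linear in the numbers of times the rules are used.

Introduce a nonnegative real variable for each rule. For each state, require that the total use of rules consuming it equals the total amount produced by rules, plus $y_z$ if the state is $[z]$ with $z\in Z$. Keep the constraints on $y$, and express the last two constraints of (8) in the rule variables. Every solution of (8) gives a solution of this system.

The system has at most $G$ integer variables. The algorithms of Lenstra [11] and Kannan [9] solve such a mixed integer system in time $2^{G^{O(1)}}$ times a fixed polynomial in its length.

Conversely, a solution of the system can be decomposed into blocks. While some remaining supply $y_z$ is positive, choose a positive rule for every state that has one, and expand $[z]$ by these rules. By conservation, every state reached has a positive rule, so we get a complete derivation. Subtract the largest multiple of it that keeps all variables nonnegative. Each round makes a variable zero. When all supplies are zero, acyclicity forces all rule variables to be zero.

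The subtracted multiples, with the original $y$, solve (8). Finally, fix $y$ and pass to a basic solution on the blocks found. The constraints involving $x$ number at most $T+|\Theta|+G$. □

### 2.5 Obtaining an allocation

**Lemma 2.7** *From a solution given by Lemma 2.6 we can compute an allocation of the original jobs with $\Psi\le(1+O(\epsilon))F(b)+O(\epsilon)$.*

**Proof:** Take $\lfloor x_B\rfloor$ copies of each block $B$, and fill these machines exactly as their configurations prescribe. Let $f_B=x_B-\lfloor x_B\rfloor$. For each $z$, the sum $\sum_{a(B)=z}f_B$ is an integer. If it is positive, take that many copies of any block of signature $z$ in the support. Call the configurations in these copies *templates*.

We now have exactly $m$ configurations $c^1,\dots,c^m$. At most $Q$ of them are templates, and
$$\sum_{\text{templates }c}a(c)=\sum_Bf_B\,a(B).\tag{9}$$

*Hazards.* By coordinate $t$ of (9), the templates have total hazard at most $\sum_Bf_Bh_t(B)+Q\beta$. By (7), $\sum_ih_t(c^i)\le b_t+\epsilon^2$. By (4), $\tilde\Psi\le F(b)+5\epsilon$.

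*Filling the templates.* The jobs not yet placed have type counts $\sum_Bf_Bc(B)$. For a big class, (9) says that the number of these jobs equals the number of places for that class in the templates. We fill those places arbitrarily.

For a small class $C$ with $|C|$ types, the unplaced jobs have total mean at most $\omega\sum_Bf_Ba_C(B)$. By (9), this exceeds the total mean of class $C$ in the templates by at most $\omega Q|C|$. Give each template jobs of $C$ for as long as their total mean stays within the template's own mean in $C$. If jobs remain, each template is short by less than $\omega$.

Over all small classes, the remaining jobs have total mean at most $2\omega QT\le2\epsilon^2$. We set them aside. Each template now covers the set of jobs placed on its machine.

*The cost.* We apply Lemma 2.2 three times.

1. We pass from $\tilde L(c^i)$ to $L(c^i)$, by Lemma 2.4.
2. We pass from the templates to the jobs placed on them, by Lemma 2.3 for classes. The additive errors total at most $Q\beta\le\epsilon^2$, since the other machines do not change.
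3. We pass from representatives to original jobs, by Lemma 2.3 for types. This is allowed because each machine has mean load at most $2.2$.

Finally we place arbitrarily the jobs set aside here and in Section 2.1. This adds at most $2\epsilon$ to $\Psi$. □

**Proof of Theorem 2.1:** For the correct guesses, Lemma 2.7 and (5) give (1). The total time over all guesses is $2^{(Ku)^{O(1)}}|I|^{O(1)}$.

If $u\le\epsilon^{-2}$, then (6) gives $(Ku)^{O(1)}=(1/\epsilon)^{O(\kappa)}$. Otherwise $u=\lceil\log\log n\rceil$ and $1/\epsilon<\sqrt u$. In that case (6) gives
$$(Ku)^{O(1)}\le2^{O(\sqrt u\log^2u)}\le2^{u-1}+O(1)\le\log n+O(1),$$
so the time is $|I|^{O(1)}$. □

In particular, for large $n$ we obtain ratio $1+O((\log\log\log n)^2/\log\log n)$ in polynomial time.

## 3 Lower Bounds for Stochastic Load Balancing

**Theorem 3.1** *Assume ETH. There is a constant $c>0$ such that the following hold for independent explicit jobs on identical machines.*

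1. *For every fixed $k\ge13$, no approximation scheme for jobs with at most $k$ values runs in time $2^{(1/\epsilon)^{ck}}|I|^{O(1)}$.*
2. *No approximation scheme for arbitrary explicit jobs runs in time $2^{2^{c/\epsilon}}|I|^{O(1)}$.*
3. *No polynomial time algorithm for arbitrary explicit jobs achieves ratio $1+c/\log\log n$.*

The auxiliary notation of this section is independent of that of Section 2.

An instance of 3-dimensional matching has disjoint sets $E_1,E_2,E_3$ of size $N$, and $N'\ge N$ triples in $E_1\times E_2\times E_3$. Petrank [16] proved that, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)N$ triples. We take $\gamma$ rational. The reduction is polynomial, so under ETH there is a $\delta>0$ such that this gap problem cannot be solved in time $2^{O(N^\delta)}$.

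**Lemma 3.1** *There is a constant $c_1>0$ with the following property. Given a matching instance and an integer $\ell\ge1$ with $2^{13\ell}\le N$, we can build in time $N^{O(1)}$ a load balancing instance whose jobs take at most $12\ell+1$ values. If a perfect matching exists and $\epsilon\le c_1/(\ell N^{8/\ell})$, then every $(1+\epsilon)$-approximate allocation yields, in polynomial time, a matching with more than $(1-\gamma)N$ triples.*

The idea is to write one digit of a codeword at each level of a geometric tail. When two such jobs share a machine, all the ways of just reaching a fixed threshold are equally likely. The expected excess over the threshold then measures the distance between the codewords.

### 3.1 Encoding a matching in the tails

**Codewords.** Let $q=\lceil N^{4/\ell}\rceil\ge16$. Greedily choose words in $\{0,\dots,q-1\}^\ell$ at pairwise Hamming distance at least $\ell/2$. Each choice excludes at most $2^\ell q^{\ell/2}$ words, so we obtain at least $q^{\ell/4}\ge N$ words. This takes polynomial time because $q^\ell\le N^5$.

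Append to each word its complement, in which a digit $x$ becomes $q-1-x$. The new words have length $2\ell$, digit sum $\ell(q-1)$, and pairwise distance at least $\ell$ in the norm $\|\cdot\|_1$.

Let $H=6\ell$, and split $\{1,\dots,H\}$ into intervals $J_1,J_2,J_3$ of length $2\ell$. Give the elements $e\in E_r$ distinct words $a^e$, indexed by $J_r$. A triple $t$ receives the concatenation $b^t$ of the words of its elements.

**Random parts.** Put
$$w=4q,\qquad\theta=(H+1)w,\qquad\lambda=\frac{\gamma}{10^4q},\qquad p=\frac{\lambda}{N\ell},\qquad\eta=2^{H+1}p<1.$$
All variables below are independent, and all signs are uniformly random.

- For a triple $t$ and each $1\le h\le H$, with probability $2^{-h}$ the variable $Z_t$ is at *level* $h$ and equals $hw\pm b^t_h$. Otherwise $Z_t=0$.
- For $e\in E_r$ and each $h\in J_r$, put $g=H+1-h$. With probability $\eta2^{-g}$ the variable $Y_e$ is at level $g$ and equals $gw\pm a^e_h$. Otherwise $Y_e=0$.

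These variables lie in $[0,\theta)$ and take at most $12\ell+1$ values. Also $\Pr[Y_e\ne0]\le\eta$.

**The instance.** Let $B=2\theta$. There are $N'+1$ machines and the following jobs:

- a job $4B+Z_t$ for each triple $t$;
- a job $B+Y_e$ for each element $e$;
- $N'-N$ dummy jobs of size $3B$;
- one job of size $7B+\theta$.

The *base sizes* of these jobs are $4B$, $B$, $3B$ and $7B$ respectively.

**Lemma 3.2** *Let $e\in E_r$, let $t$ be a triple, and let $V=(Z_t+Y_e-\theta)^+$. Then $\Pr[V>xw]\le4\ell p2^{-x}$ for every integer $x\ge0$. Moreover,*
$$\mathbf E[V]=\nu_r+\frac p4\sum_{h\in J_r}|a^e_h-b^t_h|,$$
*where $\nu_r\in[0,8w\ell p]$ does not depend on the choice of $e\in E_r$ or $t$.*

**Proof:** If either variable is zero, then $V=0$. Suppose that $Z_t$ is at level $h$ and $Y_e$ is at level $g$, and put $i=h+g-H-1$. This event has probability $p2^{-i}$, and on it $|Z_t+Y_e-\theta-iw|<w/2$.

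So $V>xw$ requires $i\ge x$. At most $2\ell$ pairs of levels give each $i$, and the tail bound follows. It implies $\mathbf E[V]\le8w\ell p$.

Pairs with $i<0$ contribute nothing to $\mathbf E[V]$. For $i>0$ the signs average out, and the conditional mean of $V$ is $iw$ whatever the words are. The pairs with $i=0$ are indexed by $h\in J_r$. Each contributes
$$p\,\mathbf E[(\pm a^e_h\pm b^t_h)^+]=\frac p4\left(a^e_h+b^t_h+|a^e_h-b^t_h|\right).$$
The digit sums over $J_r$ are constant, which gives the formula. □

### 3.2 Bounding the expected makespan

Call an allocation *regular* if the base sizes on every machine sum to $7B$. All base sizes are multiples of $B$, and their total is $7B(N'+1)$. So an irregular allocation has a machine with base load at least $8B$, and costs at least $16\theta$.

In a regular allocation, the job of size $7B+\theta$ is alone. No two triple jobs fit together. So every other machine has one triple job, together with either one dummy or three element jobs.

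Number the machines with element jobs $1,\dots,N$. If machine $i$ holds the triple $t$, define
$$W_i=\Big(Z_t+\sum_{e\text{ on }i}Y_e-\theta\Big)^+,\qquad U_i=\sum_{e\text{ on }i}(Z_t+Y_e-\theta)^+.$$
The makespan is exactly $15\theta+\max_iW_i$.

**Lemma 3.3** *Every regular allocation satisfies*
$$\sum_i\mathbf E[U_i]-\frac{\gamma\lambda}8\le\mathbf E[\max_iW_i]\le\sum_i\mathbf E[U_i]+\frac{\gamma\lambda}{16}.$$

**Proof:** The function $y\mapsto(Z_t+y-\theta)^+$ is convex and vanishes at 0, so $U_i\le W_i$. Equality holds unless at least two of the three variables $Y_e$ are nonzero. This has probability at most $3\eta^2$, and $W_i\le3\theta$ always. Using $H+1\le7\ell$ and $N\ge2\cdot4^H$, we get
$$\sum_i\mathbf E[W_i-U_i]\le9N\eta^2\theta\le1008\,\frac{4^H}{N}\,q\lambda^2\le504\,q\lambda^2\le\frac{\gamma\lambda}{16}.$$
The upper bound follows, since $\max_iW_i\le\sum_iW_i$.

For the lower bound we use
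$$\max_iW_i\ge\max_iU_i\ge\sum_iU_i-\sum_{i<i'}\min(U_i,U_{i'}).$$
Lemma 3.2 gives $\Pr[U_i>3xw]\le12\ell p2^{-x}$. By independence,
$$\mathbf E[\min(U_i,U_{i'})]\le3w\sum_{x\ge0}(12\ell p2^{-x})^2=576\,w\ell^2p^2.$$
The sum over all pairs is at most $288w\lambda^2=1152q\lambda^2\le\gamma\lambda/8$. □

**Proof of Lemma 3.1:** Let $A=15\theta+N(\nu_1+\nu_2+\nu_3)$. Then $A\le15\theta+24w\lambda$, and so $A+\gamma\lambda/8\le16\theta$.

Suppose that a perfect matching exists. Place each element with its triple in the matching, and place dummies with the other triples. By Lemmas 3.2 and 3.3, $\mathrm{OPT}\le A+\gamma\lambda/16$.

In any regular allocation, the triples that share a machine with all three of their own elements form a matching. Suppose that it has at most $(1-\gamma)N$ triples. Then at least $\gamma N$ elements are placed with a triple that does not contain them. By Lemma 3.2, each of these contributes an extra $p\ell/4$ or more to $\sum_i\mathbf E[U_i]$. By Lemma 3.3, the cost is at least
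$$A+\gamma\lambda/4-\gamma\lambda/8=A+\gamma\lambda/8.$$
Irregular allocations cost at least this much as well.

Hence every allocation within a factor less than $1+\gamma\lambda/(256\theta)$ of the optimum is regular and yields a matching with more than $(1-\gamma)N$ triples. Since $\theta\le28\ell q$ and $q\le2N^{4/\ell}$, we have $\gamma\lambda/(256\theta)=\Omega(1/(\ell N^{8/\ell}))$. □

**Proof of Theorem 3.1:** By Lemma 3.1, a $(1+\epsilon)$-approximation with a suitable $\epsilon=\Theta(1/(\ell N^{8/\ell}))$ solves the gap problem. We may assume that $N$ is large. In each part, a small enough $c$ gives total time $2^{O(N^\delta)}$, contradicting ETH.

For part 1, take $\ell=\lfloor(k-1)/12\rfloor\ge k/24$. Then $(1/\epsilon)^{ck}=O_k(N^{192c})$, so it suffices that $192c\le\delta$.

For part 2, take $\ell=\lfloor(\log N)/13\rfloor$. Then $N^{8/\ell}=O(1)$ and $1/\epsilon=O(\log N)$. So $2^{c/\epsilon}\le N^\delta$ for small $c$.

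For part 3, use the instance of part 2, and add jobs of size zero until $n=2^{\lceil N^\delta\rceil}$. Then $c/\log\log n\le\epsilon$ for small $c$, and polynomial time in the padded instance is $2^{O(N^\delta)}$. □
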